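# Consensus of the discrete CBO algorithm with random batches and heterogeneous noises: a short proof by ranked distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consensus theorem of Ko, Ha, Jin and Kim for the discrete consensus-based optimization (CBO) algorithm with uniformly random batches and heterogeneous noises. For a drift rate in $(0,1)$ and a noise level below a threshold independent of the dimension, the diameter of the swarm decays exponentially almost surely. It also decays exponentially in expectation if the initial diameter is integrable. The proof sorts the pairwise distances and shows that their geometrically weighted sum contracts in expectation at every step. It needs no transition matrices, ergodicity coefficients, mixing windows or law of large numbers.

## 1. Introduction

Consensus-based optimization is a gradient-free, multi-point method for minimizing a function $L:\mathbb R^d\to\mathbb R$. Particles compare their values of $L$, agree on a promising point, and move toward it under random perturbations. A noiseless version on networks appeared in [1], and the noisy model was proposed in [11] and analyzed at the kinetic level in [3]. Componentwise noise and the random batch method [8] were brought into the algorithm in [4].

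We study the discrete algorithm of [9, 10]. At each time $n$, the $N$ particles are split at random into batches. Each batch selects a point in the convex hull of its members. If $\bar{\mathbf x}_n^i$ is the point selected by the batch of particle $i$, the update is

$$
\mathbf x_{n+1}^i=(1-\gamma)\mathbf x_n^i+\gamma\bar{\mathbf x}_n^i+\xi_n^i,
\qquad
\xi_n^i:=\operatorname{diag}(\eta_n^{i,1},\dots,\eta_n^{i,d})(\bar{\mathbf x}_n^i-\mathbf x_n^i).
\tag{1.1}
$$

Here $\gamma\in(0,1)$, and the noises $\eta_n^{i,l}$ have second moments at most $\zeta^2$. Section 2.1 lists the precise assumptions. We consider two questions.

- **(Q1: Consensus)** Does the diameter $\mathcal D_n:=\max_{i,j}\|\mathbf x_n^i-\mathbf x_n^j\|$ tend to zero?
- **(Q2: Convergence)** Do the particles approach a common limit?

Ko, Ha, Jin and Kim [10] answered both affirmatively, with exponential rates, for $\zeta$ below a threshold independent of $d$. Their answer to (Q1) is the main theorem of [9]. The difficulty is that the diameter need not decrease in a single step, even without noise. They therefore wait until every pair has shared a batch, and estimate the resulting product of random matrices.

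Our proof follows only the pair that is currently farthest apart. When this pair shares a batch, the new $k$-th largest distance is bounded, up to noise, by a convex combination of the old diameter and the old $(k+1)$-th largest distance. These inequalities telescope when summed with geometric weights. For small $\zeta$ this gives

$$
\mathbb E\mathcal D_n\le 2e^{-\Lambda n}\,\mathbb E\mathcal D_0
$$

with an explicit $\Lambda>0$ independent of $d$, and almost sure decay follows at once (Theorem 3.3).

Section 2 gives the setting and reviews earlier work. Section 3 contains the entire proof of the consensus theorem. Section 4 adds two complements that the proof does not use: it recovers the explicit exponent of the original argument, with a smaller noise term, and it answers (Q2). Section 5 is a summary.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and

$$
\mathcal X_n:=(\mathbf x_n^1,\dots,\mathbf x_n^N),\qquad
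\Delta_n^{ij}:=\|\mathbf x_n^i-\mathbf x_n^j\|,\qquad
h_n:=2\max_i\|\xi_n^i\|.
$$

A *pair* is an unordered pair of distinct indices.

## 2. Preliminaries

### 2.1. The CBO algorithm

Fix $2\le P\le N$ and $\gamma\in(0,1)$. We make the following assumptions.

- **(A1: Batches)** The partition $\mathcal B^n$ is uniformly distributed over the partitions of $\{1,\dots,N\}$ into $\lceil N/P\rceil$ batches, all of size $P$ except possibly one smaller batch. The batch containing $i$ is denoted by $[i]_n$.
- **(A2: Selected points)** We have $\bar{\mathbf x}_n^i=\sum_{j\in[i]_n}\omega_{[i]_n,j}(\mathcal X_n)\,\mathbf x_n^j$, where the $\omega_{S,j}$ are nonnegative measurable functions with $\sum_{j\in S}\omega_{S,j}=1$.
- **(A3: Noises)** The arrays $\eta_n=(\eta_n^{i,l})_{i,l}$ satisfy $\mathbb E|\eta_n^{i,l}|^2\le\zeta^2$, where $\zeta\ge0$. The random elements $\mathcal X_0,\mathcal B^0,\eta_0,\mathcal B^1,\eta_1,\dots$ are independent.

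This is the setting of [10], except that we do not require the noises to be centered or identically distributed in time. Entries of a single array $\eta_n$ may be dependent. Gaussian noises, Gibbs weights and the rule that selects the best particle in each batch are all covered.

We use the constants

$$
M:=\binom N2,\qquad p:=\mathbb P([i]_n=[j]_n),\qquad
\lambda:=\min\{\gamma,1-\gamma\},\qquad \theta:=\lambda p,\qquad \delta:=2\sqrt N\,\zeta .
$$

By symmetry, $p$ is the same for all pairs $\{i,j\}$. Every partition joins at least one pair, so $p\ge1/M$. Hence $0<\theta\le\frac12$.

**Remark 2.1.** The slides [9] abbreviate the hypotheses to $\gamma>0$ and convex weights $f_{ij}$. The fuller conditions of [10], that $\gamma<1$ and that members of a batch use the same point, cannot be dropped even when $\zeta=0$.

If each particle could select its own position, nothing would move. For $\gamma=1$, take $N=4$, $P=2$, $d=1$ and $\mathcal X_0=(0,0,1,1)$. Let the batch of particle $1$ select its leftmost member and the other batch its rightmost. Then $\mathcal D_n=1$ for all $n$.

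### 2.2. Previous results

With a single batch and a noise common to all particles, the selected point cancels from $\mathbf x_n^i-\mathbf x_n^j$, leaving a closed recursion. Ha, Jin and Kim [5] based their analysis on this cancellation, and we use it within each batch. A common-noise model in Hilbert spaces is treated in [7]. For heterogeneous noises and attraction to the best particle of the whole swarm, [2] gives conditional consensus results with parameters independent of $N$. These works do not cover the generality of (A1)–(A3).

The only earlier proof we know in the random batch setting is that of [9, 10]. It writes each coordinate of (1.1) as a matrix recursion and then has four stages:

1. A diameter inequality for the ergodicity coefficient of a matrix with entries of either sign.
2. A lower bound on that coefficient for noiseless products, over windows in which all pairs meet.
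3. A perturbation estimate for noisy products.
4. An averaging over windows, using the strong law of large numbers for the almost sure statement.

Section 3 uses none of these stages.

Geometrically weighted sums of sorted *scalar states* are a known tool for averaging dynamics; see Hendrickx and Tsitsiklis [6] and Touri and Langbort [12]. They are the closest precedent we know for our functional. Those arguments require a balance of mutual influence, which can fail for (1.1), since a best particle may attract the others while ignoring them. Sorting the *pairwise distances* removes the need for balance and works directly in $\mathbb R^d$.

## 3. CBO with random batches and heterogeneous noises: consensus analysis

Assume (A1)–(A3). Since $\mathcal X_0$ is independent of the batches and noises, we may condition on it. In the lemmas and all proofs below, it is therefore deterministic.

### 3.1. Ranked distances

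We start with the effect of one step on one pair.

**Lemma 3.1.** *For every pair $\{i,j\}$ and every $n\ge0$,*

$$
\Delta_{n+1}^{ij}\le(1-\gamma)\Delta_n^{ij}+\gamma\mathcal D_n\mathbf 1_{\{[i]_n\ne[j]_n\}}+h_n,
\qquad
\mathbb Eh_n\le\delta\,\mathbb E\mathcal D_n .
\tag{3.1}
$$

*In particular, $\mathcal D_{n+1}\le\mathcal D_n+h_n$, and every $\mathbb E\mathcal D_n$ is finite.*

*Proof.* The selected points lie in the convex hull of the swarm, which has diameter $\mathcal D_n$. Moreover, $\bar{\mathbf x}_n^i=\bar{\mathbf x}_n^j$ when $[i]_n=[j]_n$. The first bound is thus the triangle inequality applied to (1.1). Since $\eta_n$ is independent of $(\mathcal X_n,\mathcal B^n)$,

$$
\mathbb E[h_n^2\mid\mathcal X_n,\mathcal B^n]\le4\zeta^2\sum_{i=1}^N\|\bar{\mathbf x}_n^i-\mathbf x_n^i\|^2\le\delta^2\mathcal D_n^2 .
$$

The conditional Jensen inequality gives the second bound. $\square$

Now rank the $M$ pairs by decreasing distance at time $n$, breaking ties lexicographically. Denote the ranked distances by

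$$
\mathcal D_n=r_{n,1}\ge r_{n,2}\ge\dots\ge r_{n,M},\qquad\text{and set } r_{n,M+1}:=0 .
$$

**Lemma 3.2.** *For $1\le k\le M$ and $n\ge0$,*

$$
\mathbb E\,r_{n+1,k}\le\theta\,\mathbb E\,r_{n,k+1}+(1-\theta+\delta)\,\mathbb E\mathcal D_n .
\tag{3.2}
$$

*Proof.* Let $F_n$ be the event that the pair of rank one shares a batch at time $n$. This pair is determined by $\mathcal X_n$, which is independent of $\mathcal B^n$. Hence $\mathbb P(F_n\mid\mathcal X_n)=p$. We claim that

$$
r_{n+1,k}\le\mathcal D_n-\lambda\mathbf 1_{F_n}(\mathcal D_n-r_{n,k+1})+h_n .
\tag{3.3}
$$

Outside $F_n$, this follows from $\mathcal D_{n+1}\le\mathcal D_n+h_n$. On $F_n$, estimate (3.1) shows that

- the pair of rank one has new distance at most $\mathcal D_n-\gamma\mathcal D_n+h_n$;
- each of the $M-k$ pairs of rank greater than $k$ has new distance at most $\mathcal D_n-(1-\gamma)(\mathcal D_n-r_{n,k+1})+h_n$.

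Since $\lambda=\min\{\gamma,1-\gamma\}$, both bounds are at most the right-hand side of (3.3). So at most $k-1$ of the new distances exceed it, which proves (3.3). Taking expectations and using $\mathbb Eh_n\le\delta\,\mathbb E\mathcal D_n$ gives (3.2). $\square$

### 3.2. Stochastic consensus

**Theorem 3.3** (Consensus theorem of [9, 10]). *Let $2\le P\le N$ and $\gamma\in(0,1)$, and assume (A1)–(A3). Suppose that*

$$
\zeta<\frac{\theta^M}{4\sqrt N},\qquad\text{that is,}\qquad \Lambda:=\tfrac12\theta^M-\delta>0 .
$$

*This threshold depends only on $N$, $P$ and $\gamma$. The solution of (1.1) has the following properties.*

1. *If $\mathbb E\mathcal D_0<\infty$, then*
$$
\mathbb E\max_{i,j}\|\mathbf x_n^i-\mathbf x_n^j\|\le2e^{-\Lambda n}\,\mathbb E\mathcal D_0,\qquad n\ge0 .
$$

2. *For any initial law and any $\varepsilon\in(0,\Lambda)$, almost surely,*
$$
\max_{i,j}\|\mathbf x_n^i-\mathbf x_n^j\|=\mathcal O(e^{-\varepsilon n}),\qquad n\to\infty .
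$$

*Proof.* (1) Set

$$
V_n:=\sum_{k=1}^M\theta^{k-1}\,\mathbb E\,r_{n,k}.
$$

Since $\theta\le\frac12$, we have $\mathbb E\mathcal D_n\le V_n\le2\,\mathbb E\mathcal D_n$. Multiply (3.2) by $\theta^{k-1}$ and sum over $k$. The first terms on the right add up to $V_n-\mathbb E\mathcal D_n$. Also $(1-\theta)\sum_k\theta^{k-1}=1-\theta^M$ and $\sum_k\theta^{k-1}\le2$. Therefore

$$
V_{n+1}\le V_n-\mathbb E\mathcal D_n+(1-\theta^M+2\delta)\,\mathbb E\mathcal D_n
=V_n-2\Lambda\,\mathbb E\mathcal D_n\le(1-\Lambda)V_n .
$$

Hence $\mathbb E\mathcal D_n\le V_n\le2e^{-\Lambda n}\mathcal D_0$.

(2) By (1) and monotone convergence, $\sum_n e^{\varepsilon n}\mathcal D_n$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero.

Integrating over the law of $\mathcal X_0$ gives both assertions for random initial data. $\square$

## 4. Decay exponent and convergence of the discrete CBO flow

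### 4.1. The exponent of the original argument

Theorem 3.3 proves the theorem as stated in [9], namely for sufficiently small noise. Its numerical threshold, however, can be much smaller than the one produced by the original argument. We now show that the latter also follows directly from Lemma 3.1.

Following [10], for $m\ge1$ let

$$
\mathcal G_{[n,n+m)}:=\min_{i\ne j}\#\{t: n\le t<n+m,\ [i]_t=[j]_t\},\qquad p_m:=\mathbb E\,\mathcal G_{[0,m)} .
$$

We have $p_m>0$ for $m\ge M$, since with positive probability the $M$ pairs meet one after another. Put

$$
\Lambda_m:=\frac1m\Big(\gamma(1-\gamma)^{m-1}p_m-\big[(1+\delta)^m-1\big]\Big).
$$

The final estimate in [9], combined with $\mathbb E\max_i|\eta_n^{i,l}|\le\sqrt N\zeta$, gives this exponent with the square bracket doubled. The window count and the gain $\gamma(1-\gamma)^{m-1}$ are due to [10].

**Proposition 4.1.** *In the setting of Section 2.1, suppose that $\Lambda_m>0$ for some $m\ge1$. Then both conclusions of Theorem 3.3 hold with $\Lambda_m$ in place of $\Lambda$, and with the prefactor $2$ replaced by $(1+\delta)^me^{m\Lambda_m}$.*

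*Proof.* Fix $n$, and for $t\ge n$ let $R_t:=\mathcal D_n+\sum_{s=n}^{t-1}h_s$. Lemma 3.1 gives $R_t\ge\max\{\mathcal D_t,\mathcal D_n\}$ and $\mathbb ER_{t+1}\le(1+\delta)\mathbb ER_t$. Replacing $\mathcal D_t$ by $R_t$ in (3.1), we find

$$
R_{t+1}-\Delta_{t+1}^{ij}\ge(1-\gamma)(R_t-\Delta_t^{ij})+\gamma R_t\mathbf 1_{\{[i]_t=[j]_t\}} .
$$

Iterate this $m$ times, using $R_n-\Delta_n^{ij}\ge0$ and $R_t\ge\mathcal D_n$. Maximizing over pairs then gives

$$
\mathcal D_{n+m}\le R_{n+m}-\gamma(1-\gamma)^{m-1}\mathcal G_{[n,n+m)}\mathcal D_n .
$$

The count $\mathcal G_{[n,n+m)}$ has mean $p_m$ and is independent of $\mathcal D_n$, so

$$
\mathbb E\mathcal D_{n+m}\le(1-m\Lambda_m)\,\mathbb E\mathcal D_n\le e^{-m\Lambda_m}\,\mathbb E\mathcal D_n .
$$

Apply this on complete windows, and use $\mathbb E\mathcal D_{t+1}\le(1+\delta)\mathbb E\mathcal D_t$ on the fewer than $m$ remaining steps. This proves (1), and (2) follows as before. $\square$

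### 4.2. Convergence to a common state

The convergence theorem of [10] now follows by summing increments.

**Corollary 4.2.** *In the setting of Section 2.1, suppose that one of $\Lambda,\Lambda_1,\Lambda_2,\dots$ is positive, and call it $\Lambda_*$. Then there is a random vector $\mathbf x_\infty$ such that, for every $\varepsilon\in(0,\Lambda_*)$,*

$$
\max_i\|\mathbf x_n^i-\mathbf x_\infty\|=\mathcal O(e^{-\varepsilon n})\quad\text{almost surely}.
$$

*If $\mathbb E\mathcal D_0<\infty$, then also $\mathbb E\max_i\|\mathbf x_n^i-\mathbf x_\infty\|=\mathcal O(e^{-\Lambda_*n})$.*

*Proof.* By (1.1), each increment $\|\mathbf x_{t+1}^i-\mathbf x_t^i\|$ is at most $a_t:=\mathcal D_t+h_t$. The preceding results give $\mathbb Ea_t\le Ce^{-\Lambda_*t}\mathcal D_0$, with $C$ independent of $\mathcal X_0$. Hence $Z:=\sum_te^{\varepsilon t}a_t$ is finite almost surely. Every trajectory is then Cauchy, and the limits coincide because $\mathcal D_n\to0$. Finally,

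$$
\max_i\|\mathbf x_n^i-\mathbf x_\infty\|\le\sum_{t\ge n}a_t\le Ze^{-\varepsilon n}.
$$

Taking expectations in the first inequality gives the last assertion. $\square$

## 5. Summary and remaining questions

Exponential consensus for (1.1) with small noise rests on one event: with probability $p$, the farthest pair shares a batch. This shifts the rank by one in the distance estimate, and a geometric sum turns the shift into a contraction at every step.

As in [10], the admissible noise level is independent of $d$ but deteriorates as $N$ grows, and we do not claim that either threshold is sharp. The proof uses no property of $L$, so it says nothing about how close $\mathbf x_\infty$ is to a global minimizer.
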